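# The Round Complexity of Noisy Interactive Graph Search: Tight Bounds for Pools of Independent Workers

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Interactive graph search (IGS) locates an unknown node of a hierarchy by asking crowd workers reachability queries. The recent IGS-RTA method sends one query per round to a whole pool of noisy workers and leaves adaptive query assignment to future work. We determine how few rounds any assignment can achieve. For every pool of workers with known error rates and independent answers, we give matching lower and upper bounds, up to an absolute constant, on the worst-case expected number of rounds over hierarchies with $n$ nodes and out-degree $d$. The bounds contain a term with no noiseless counterpart. With $d$ perfect workers, $\Theta(\log_d n)$ rounds are needed. With $d$ workers of a fixed error rate and a fixed failure probability $\epsilon\le1/4$, the answer is $(1-\epsilon+o(1))\log_d n\cdot\log^* d$ as $d$ and $\log_d n$ grow. Thus the iterated-logarithm delay known for a single noisy OR recurs at every level of a hierarchy, and working ahead cannot hide it. We also obtain tight bounds for latent expertise and difficulty in a known bounded range, with any number of workers who invert their answers.

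## 1 INTRODUCTION

Crowd workers are often asked to place an object in a taxonomy. Interactive graph search [15] models this task. A target node is hidden in a directed acyclic graph (DAG), and each query asks whether a chosen node can reach it. The requester pays for every answer and waits for every round of interaction.

**Example 1.** Consider a catalog with $h$ levels and $d$ subcategories per category, and a pool of $d$ workers. Perfect workers settle a level in one round by checking one subcategory each. With noisy workers, a constant fraction of the wrong subcategories survives that round. The survivors can be checked by larger teams, then by much larger teams, and about $\log^* d$ rounds settle the level. The later checks need few answers, so $h$ unrelated levels could be settled together, each with constant confidence, in $O(h+\log^* d)$ rounds. One may hope to do the same in the catalog by exploring deeper levels while earlier ones are being confirmed. □

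For perfect workers, Lu et al. [14] show that $k$ queries per round lead to $\Theta(\log_{1+k}n+\frac dk\log_{1+d}n)$ rounds. Cong et al. [4] introduce noise into IGS. Linghu et al. [13] propose IGS-RTA, which models a pool of workers of differing expertise and sends the most informative query to all of them in each round. On trees with a fixed error rate, their guarantee is of order $(d/\epsilon)\log n$ rounds. They name adaptive query assignment as a direction for improvement.

**Challenges.** Finding the limit of such improvements raises two difficulties. (i) A lower bound for one level need not add up over levels, because an algorithm can work on several levels at once. (ii) A few experts and many weak workers are useful in different ways, so the answer must depend on the whole distribution of expertise.

We describe a pool by one function $g(s)$, roughly the number of queries it can settle per round with error $\exp(-s)$. This function determines an effective size $K=g(1)$ and a *sieve depth* $L(d)$. Our contributions are as follows.

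- For known error rates, independent answers and failure probability $\epsilon\le 1/4$, we prove that the worst-case expected number of rounds is
$$\Theta\left(\lceil\log_{d+K}n\rceil\Big(1+\frac dK+L(d)\Big)+\frac d{g(\ln(1/\epsilon))}\right).$$
- Our main lower bound is that a complete $d$-ary tree of height $h$ requires $h((1-\epsilon)L(d)-O(1))$ rounds. In Example 1, $L(d)=\log^*d\pm O(1)$, so the hoped-for overlap is impossible. The leading constant is optimal there.
- In Example 1, any method that sends the same query to all workers needs $\Omega(dh)$ rounds, while $O(h\log^*d)$ suffice. No algorithm achieves both $O(dh)$ answers and $O(h)$ rounds as $d$ grows, even with an unlimited supply of such workers.

**Roadmap.** Section 2 defines the model. Section 3 proves the lower bounds, and Section 4 gives the algorithm. Section 5 combines them and treats latent parameters. Sections 6–8 cover related work, limitations and conclusions.

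## 2 PRELIMINARY

A hierarchy $H=G(V,E)$ is a single-rooted DAG with a hidden target $\theta$. The query on $u$ is *true* if $u$ reaches $\theta$. Every node reaches itself and counts as its own ancestor.

Worker $i\in\{1,\dots,k\}$ errs with known probability $e_i\in(0,1/2)$. All errors are independent, including those on repeated queries. In a *round*, each worker receives at most one query, chosen using the answers from earlier rounds.

Throughout, $2\le d<n$ and $0<\epsilon\le1/4$. Hidden constants are absolute unless a dependence is indicated. We write $\log^*x$ for the number of natural logarithms needed to bring $x$ to at most 1.

**Table 1: Notations.**

| Symbol | Meaning |
|---|---|
| $R$ | number of rounds used |
| $b_i$ | strength of worker $i$ |
| $g(s)$ | capacity of the pool at error $\exp(-s)$ |
| $K=g(1)$ | effective size of the pool |
| $L(m)$ | sieve depth for $m$ candidates |

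**Definition 1 (Round Complexity).** A randomized algorithm is *$\epsilon$-correct* if it returns the target with probability at least $1-\epsilon$, for every target. Define
$$R^*(n,d,\epsilon)=\max_H\ \inf_{\mathcal A}\ \max_\theta\ \mathbb E_\theta R,$$
where $H$ has at most $n$ nodes and out-degree at most $d$, and $\mathcal A$ is $\epsilon$-correct on $H$.

The *strength* of worker $i$ is $b_i=-\ln\big(2\sqrt{e_i(1-e_i)}\big)$. In the logistic model of [13, 16], with expertise $\alpha_i$ and inverted difficulty $\beta$, this is $\ln\cosh(\alpha_i\beta/2)$. Put
$$g(s)=\sum_i\min\{1,b_i/s\},\qquad K=g(1).$$
We call $\min\{1,b_i\}$ the *effort* of a query given to worker $i$. A round spends effort at most $K$.

The function $g$ is continuous, nonincreasing and tends to zero, while $sg(s)$ is nondecreasing. Hence, for $c\ge1$,
$$g(cs)\ge \frac{g(s)}c,\qquad \frac1{g(s+s')}\le\frac1{g(s)}+\frac1{g(s')}.\tag{1}$$
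For $0<m\le K$, let $\varphi(m)=\max\{s:g(s)\ge m\}$. Then $\varphi$ is nonincreasing, and
$$g(\varphi(m))=m,\qquad\varphi(m/c)\ge c\,\varphi(m),\qquad\varphi(m)\ge K/m.\tag{2}$$

**Definition 2 (Sieve Depth).** For $m\ge1$, set
$$m_0=\min\{m,K\},\qquad s_j=\varphi(m_j),\qquad m_{j+1}=m_j\exp(-s_j).$$
The sieve depth $L(m)$ is the least $j$ with $m_j\le1$.

**Lemma 1.**

(a) $s_0\ge1$ and $s_{j+1}\ge s_j\exp(s_j)$. Moreover, $L(m)\le1+\log^*K$.

(b) $L$ is nondecreasing, and $L(2m)\le L(m)+1$.

(c) If $m_j\le\sqrt K$, then $m_{j+1}\le1$.

(d) If all $b_i\le\bar b$, then $L(d)=\log^*K-\log^*(K/d)\pm O_{\bar b}(1)$.

*Proof.* The inequalities for $s_j$ follow from (2). Whenever $s_j\ge m_j$, we have $m_{j+1}\le1$. This happens at $j=\log^*K$, and by (2) it also happens when $m_j\le\sqrt K$. This proves (a) and (c). For (b), the map $m\mapsto m\exp(-\varphi(m))$ is increasing and at least halves its argument.

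For (d), assume $\bar b\ge1$, so that $g(s)\le\bar bK/s$. Then $y_j=K/m_j$ satisfies $y_j\le s_j\le\bar by_j$. With $c=2\bar b+2$, this gives $y_{j+1}\ge\exp(y_j)$ and $cy_{j+1}\le\exp(cy_j)$. Thus $\log^*y_j=\log^*y_0+j+O_{\bar b}(1)$. Finally, $y_0=\max\{1,K/d\}$, and $L(d)$ is the first $j$ with $y_j\ge K$. □

## 3 LOWER BOUNDS

All hard instances in this section are trees. We first give a change-of-measure tool and two short bounds, and then show that delays add up over levels.

### 3.1 Change of Measure

Fix an algorithm and pad its execution with empty rounds after it stops. Let $\mathcal F_t$ contain its random seed and the first $t$ rounds. For two possible targets $\theta$ and $v$, let $Z_t$ be the likelihood ratio of $\mathbb P_\theta$ to $\mathbb P_v$ on $\mathcal F_t$. Let $B_t$ be the total strength of the workers whose query in round $t$ has different truth values under $\theta$ and $v$. Note that $B_t$ is $\mathcal F_{t-1}$-measurable.

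**Lemma 2.**

(a) $\mathbb E_\theta[Z_t/Z_{t-1}\mid\mathcal F_{t-1}]\le\exp(8B_t)$. In particular, $Z_t\exp(-8\sum_{t'\le t}B_{t'})$ is a nonnegative $\mathbb P_\theta$-supermartingale starting at 1.

(b) If $\sigma$ is a stopping time that is finite on an event $E\in\mathcal F_\sigma$, then $\mathbb P_\theta(E,\ Z_\sigma\le A)\le A\,\mathbb P_v(E)$.

*Proof.* Each worker counted in $B_t$ contributes to the expectation in (a) the factor
$$\frac{(1-e_i)^2}{e_i}+\frac{e_i^2}{1-e_i}=4\exp(2b_i)-3\le\exp(8b_i),$$
since $4y-3\le y^4$. Other workers contribute 1. Part (b) follows from $d\mathbb P_\theta=Z_t\,d\mathbb P_v$ on each event $\{\sigma=t\}$. □

### 3.2 Chains and Stars

**Lemma 3.** $R^*=\Omega\big(1+\ln n/\ln(1+K)\big)$.

*Proof.* Take a uniformly random target on a chain of $n\ge3$ nodes. Stopping before the first round errs with conditional probability at least $1/2$, so $\mathbb ER\ge1/2$.

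Condition on the history before a round. By Lemma 2(a) and Jensen's inequality, the KL divergence between the answer distributions of two targets is at most $8B_t$. Mutual information is at most the largest such divergence. If $K<1$, the pool has total strength $K$, so the round reveals at most $8K$ nats.

If $K\ge1$, scan the chain downward and split it into blocks. Start a new block at $u$ when the round's effort on the nodes after the current block's first node, up to and including $u$, reaches 1. There are at most $K+1$ blocks, and $B_t<1$ for any two targets in one block. The round therefore reveals at most $\ln(K+1)+8$ nats.

In both cases a round reveals $O(\ln(1+K))$ nats. By the chain rule, the transcript reveals $O(\ln(1+K))\,\mathbb ER$ nats. Fano's inequality requires at least $\frac34\ln n-\ln2=\Omega(\ln n)$. □

**Lemma 4.** $R^*=\Omega\big(d/g(\ln(1/\epsilon))\big)$.

*Proof.* Let $s=\ln(1/\epsilon)$, and let the target $\theta$ be the root of a star with $d$ leaves. For a leaf $v$, let $E$ be the event that the output is $\theta$ and the total strength spent on $v$ is below $s/16$. Cauchy–Schwarz and Lemma 2(a) give
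$$\mathbb P_\theta(E)^2\le\mathbb E_\theta[Z_R\mathbf 1_E]\,\mathbb P_v(E)\le\exp(s/2)\,\epsilon=\sqrt\epsilon.$$
So $\mathbb P_\theta(E)\le0.71$, and each leaf receives strength at least $s/16$ with probability at least $0.04$. In any execution, at most $R\,g(s/16)\le16R\,g(s)$ leaves receive that much. Hence $0.04\,d\le16\,g(s)\,\mathbb E_\theta R$. □

### 3.3 Complete Trees

Now consider the complete $d$-ary tree of height $h$. An algorithm need not finish one level before starting the next, so we measure its progress by where it spends effort.

**Definition 3 (Opening Time).** Fix $D>0$. A node $v$ *opens* in the first round by which the effort spent in its subtree reaches $D$. If the algorithm stops after round $R$, all unopened ancestors of its output open in round $R+1$. Let $\tau(v)$ be the round in which $v$ opens, or $\infty$ if there is none.

A parent opens no later than its children, and $\{\tau(v)\le t\}\in\mathcal F_{t-1}$.

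Fix an internal node $v$ and write $\tau=\tau(v)$. Draw $\theta$ uniformly from the leaves below $v$, and let $u$ be the child of $v$ above $\theta$. We use two joint distributions. Under $\mathbb P$, the algorithm runs with target $\theta$. Under $\mathbb P^0$, it runs with target $v$, independently of $\theta$. Define $Z_t$ and $B_t$ for the pair $(\theta,v)$. Averaged over $\theta$, Lemma 2(b) compares $\mathbb P$ with $\mathbb P^0$.

A query separates $\theta$ from $v$ only if it lies strictly below $v$ on the path to $\theta$. Under $\mathbb P^0$, given the whole transcript, each query does so with probability at most $1/d$. If $B_t\ge s$, then the values $\min\{1,b_i/s\}$ of the separating queries sum to at least 1. By Markov's inequality, for any round $t$ determined by the transcript,
$$\mathbb P^0(t<\infty,\ B_t\ge s)\le g(s)/d.\tag{3}$$

For an integer $r\ge0$, let
$$E_r=\{\tau<\infty,\ \tau(u)\le\tau+r\}.$$
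For fixed $\theta$, this event belongs to $\mathcal F_{\tau+r-1}$. Through round $\tau+r$, the subtree of $v$ receives effort at most $D+(r+1)K$. At most one child opens because of the output. Therefore
$$\mathbb P^0(E_r)\le\frac{2+(r+1)K/D}{d}.\tag{4}$$

The next lemma limits what the algorithm can learn by working ahead.

**Lemma 5.** For every $A\ge1$ and $r\ge0$,
$$\mathbb P(\tau<\infty,\ Z_{\tau+r-1}>A)\le\frac{\exp(8)}A+\frac{A(D+rK)}d.$$

*Proof.* Let $\xi$ be the first $t$ with $B_1+\dots+B_t\ge1$. By Lemma 2(a) and the maximal inequality for supermartingales, the probability that $Z_t>A$ for some $t<\xi$ is at most $\exp(8)/A$.

If this does not happen, the event in the lemma implies $\xi<\tau+r$ and $Z_{\xi-1}\le A$. Here $\xi-1$ is a stopping time and $\{\xi<\tau+r\}\in\mathcal F_{\xi-1}$. Lemma 2(b) bounds the probability by $A\,\mathbb P^0(\xi<\tau+r)$.

Before round $\tau+r$, the subtree of $v$ receives effort at most $D+rK$, even if $\tau=\infty$. If $\xi<\tau+r$, at least one unit of this effort separates $\theta$ from $v$. Markov's inequality gives $\mathbb P^0(\xi<\tau+r)\le(D+rK)/d$. □

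**Lemma 6.** If $L=L(d)$ exceeds a sufficiently large absolute constant and $D=K^{0.8}$, then $\sum_{r=0}^{L-3}\mathbb P(E_r)=O(1)$.

*Proof.* Use the sequences of Definition 2 with $m=d$. By Lemma 1(a), $K$ is large. Also $d\ge K^{0.9}$, since otherwise $s_0\ge K^{0.1}$ and $m_1\le1$. Put $J=L-2$. Lemma 1(c) gives $m_J>\sqrt K$.

For $j\ge1$, define $A_j=d/\sqrt{m_{j-1}m_j}$. Then
$$A_j\ge\exp(s_{j-1}/2),\qquad \frac{A_jm_j}d=\exp(-s_{j-1}/2),\qquad \frac{A_{j+1}}{A_j}\ge\exp(s_j/2).\tag{5}$$
Fix $r\le L-3$ and put $a=J-r\ge1$. We show that the ratios $Z_{\tau-1},\dots,Z_{\tau+r-1}$ are likely to stay below $A_a,\dots,A_J$, respectively. All events below include $\tau<\infty$.

*Before opening.* Apply Lemma 5 with $0$ in place of $r$ and with $A=\min\{\exp(s_{a-1}/2),K^{0.05}\}\le A_a$. Since $D/d\le K^{-0.1}$,
$$\mathbb P(Z_{\tau-1}>A_a)=O\big(\exp(-s_{a-1}/2)+K^{-0.05}\big).$$

*One round.* Let $a\le j<J$ and $t=\tau+j-a$. By Lemma 2(b), (3), (1) and (5),
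$$\mathbb P(Z_{t-1}\le A_j,\ B_t\ge s_j/32)\le\frac{32A_jm_j}d=32\exp(-s_{j-1}/2).$$
By Lemma 2(a) and Markov's inequality,
$$\mathbb P\big(B_t<s_j/32,\ Z_t/Z_{t-1}>\exp(s_j/2)\big)\le\exp(-s_j/4).$$
By (5), these two events cover $\{Z_{t-1}\le A_j,\ Z_t>A_{j+1}\}$.

*Opening the child.* The numerator in (4) is at most $2+LK^{0.2}\le\sqrt K<m_J$. Lemma 2(b) gives
$$\mathbb P(E_r,\ Z_{\tau+r-1}\le A_J)\le A_Jm_J/d=\exp(-s_{J-1}/2).$$

Adding these bounds and using the growth of $s_j$, we get $\mathbb P(E_r)=O(2^{-a}+K^{-0.05})$. Summing over $r$ proves the lemma, because $L\le1+\log^*K$. □

**Theorem 1 (Delays Add Up).** There is an absolute constant $C$ with the following property. Suppose an algorithm finds a uniformly random leaf of the complete $d$-ary tree of height $h$ with probability at least $1-\epsilon$. Then

(a) $\mathbb ER\ge h\big((1-\epsilon)L(d)-C\big)$;

(b) $\mathbb ER\ge hd/(CK)$, provided $d\ge C\max\{1,K\}$.

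*Proof.* Let $v_0,\dots,v_h$ be the path to the target. When the output is correct,
$$1\le\tau(v_0)\le\dots\le\tau(v_h)\le R+1.$$
So $R$ is at least the sum of the $h$ gaps between these times. Conditioned on $v_\ell=v$, the target is uniform below $v$, and a gap of at most $r$ implies the event $E_r$ for $v$. For any positive integer $r_0$, it follows that
$$\mathbb ER\ge h\Big((1-\epsilon)r_0-\max_v\sum_{r<r_0}\mathbb P(E_r)\Big).\tag{6}$$

Part (a) is trivial for bounded $L(d)$. Otherwise take $r_0=L(d)-2$ and apply Lemma 6.

For (b), take $A=8\exp(8)$, $D=d/(16A)$ and $r_0=\lfloor D/K\rfloor$. For large $C$, we have $r_0\ge D/(2K)$ and $d\ge12A$. For each $r<r_0$, Lemma 5, Lemma 2(b) and (4) give
$$\mathbb P(E_r)\le\frac18+\frac{2AD}d+\frac{3A}d\le\frac12.$$
Now (6) yields $\mathbb ER\ge hr_0/4$. □

## 4 A MATCHING ALGORITHM

The algorithm works on all DAGs. Its analysis needs only independent answers and an error probability of *at most* $e_i$ for worker $i$. The actual probability may depend on the node and the target.

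### 4.1 Query Assignment

**Lemma 7.** Any $q$ queries can be answered in $\lceil2q/g(s)\rceil$ rounds, each with error at most $\exp(-s)$.

*Proof.* Give each pair (worker $i$, round) the value $\min\{1,b_i/s\}$. The total value is at least $2q$, so greedy grouping forms $q$ teams of value in $[1,2)$. Each team has total strength at least $s$. Give each team one query, and take a majority vote with weights $w_i=\ln((1-e_i)/e_i)$.

Let $X_i=1$ for a correct answer and $X_i=-1$ otherwise. Then $\mathbb E\exp(-w_iX_i/2)\le\exp(-b_i)$. Independence and Markov's inequality bound the team's error by $\exp(-s)$. □

The next procedure adapts the increasingly aggressive elimination used for noisy selection [1, 3, 10] to ordered lists and unequal workers.

**Lemma 8.** Let $m\ge1$ and $\delta\le1/4$. There is a procedure $\mathrm{First}(\cdot,m,\delta)$ that takes a list of at most $m$ queries and returns the first true one, or *none* if all are false. It errs with probability at most $\delta$ and uses at most
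$$L(m)+O\big(1+m/g(\ln(1/\delta))\big)$$
rounds.

*Proof.* Put $\lambda=\ln(7/\delta)$ and $I=\lceil\log_2(32m/m_0)\rceil$. Define caps $x_t$ and strengths $\sigma_t$ by
$$x_t=2^{I-t-4}m_0,\quad\sigma_t=\lambda+t\qquad(0\le t<I),$$
$$x_{I+j}=2^{-j-4}m_j,\quad\sigma_{I+j}=\lambda+2s_j\qquad(j\ge0).$$
Note that $2m\le x_0<4m$. While $x_t>1$, stage $t$ answers every listed query by Lemma 7 with $s=\sigma_t$. It deletes those answered "no" and keeps the first $\lceil x_{t+1}\rceil$ survivors. At the end, return the remaining query, or *none* if the list is empty.

*Correctness.* The invariant before stage $t$ is that the first true query is still listed and fewer than $x_t$ queries precede it. If no query is true, the invariant is that fewer than $x_t$ queries remain. It holds initially, and it implies a correct output once $x_t\le1$.

By Markov's inequality, stage $t$ breaks the invariant with probability at most $\exp(-\sigma_t)(1+x_t/x_{t+1})$. Since $s_j\ge j+1$, the total is at most
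$$3\exp(-\lambda)\Big(\sum_{t\ge0}\exp(-t)+\sum_{j\ge0}\exp(-s_j)\Big)\le\delta.$$

*Rounds.* Stage $t$ takes at most $\lceil4x_t/g(\sigma_t)\rceil$ rounds. By (1), the first $I$ stages take $I+O(m/g(\lambda))$ rounds. Here $I=O(1+m/K)$ and $K\ge g(\lambda)$.

There are at most $L(m)$ further stages. By (1) and (2),
$$\frac{4x_{I+j}}{g(\sigma_{I+j})}\le\frac12+\frac{m_j}{4g(\lambda)}.$$
Since $\lceil\frac12+y\rceil\le1+2y$ for $y\ge0$ and $\sum_jm_j\le2m$, these stages take at most $L(m)+m/g(\lambda)$ rounds. Finally, $\lambda=O(\ln(1/\delta))$, so (1) gives the stated bound. □

### 4.2 Query Selection

Let $p$ be a positive distribution on $V$, and let $M\ge4$. We use a weighted form of the depth-first search of Tao et al. [15], with separators in the spirit of Lu et al. [14].

Search from the root. Always enter the undiscovered out-neighbor that reaches the largest $p$-mass through undiscovered nodes. Let $T$ be the resulting tree and $T_u$ the subtree of $u$. Order nodes by finishing time. Two properties hold.

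1. A node that reaches $\theta$ finishes no earlier than $\theta$, because $H$ is acyclic.
2. The subtree masses of siblings are nonincreasing. Indeed, $T_u$ is the set reachable through undiscovered nodes when $u$ is entered, and these sets only shrink over time.

Call $u$ *heavy* if $p(T_u)>1/M$. Working bottom-up, let $U_u$ consist of $u$ and the sets $U_c$ of its unmarked children $c$, and *mark* $u$ if $p(U_u)>1/M$. The *landmarks* are the root, the marked nodes, and the heavy nodes that have a later heavy sibling. All landmarks are heavy.

**Lemma 9.** There are fewer than $2M$ landmarks. Let $a$ be the first landmark that reaches $\theta$. If no child of $a$ in $T$ reaches $\theta$, then $a=\theta$. Otherwise the first such child $c$ satisfies $\theta\in U_c$ and $p(U_c)\le1/M$.

*Proof.* The sets $U_u$ of marked nodes are disjoint, so fewer than $M$ nodes are marked. The heavy nodes form a tree with $\ell<M$ leaves, and exactly $\ell-1$ of them have a later heavy sibling. This gives the count.

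Let $a'$ be the lowest landmark among the ancestors of $\theta$ in $T$. Suppose $a\ne a'$. Then $a$ finishes before $a'$ and no earlier than $\theta$. So $a$ lies strictly below $a'$ and is neither an ancestor nor a descendant of $\theta$. The paths to $\theta$ and $a$ therefore split into siblings $z$ and $z'$, with $z$ earlier. Since $a$ is heavy, so is $z'$, and by property 2 so is $z$. Thus $z$ is a landmark ancestor of $\theta$ strictly below $a'$, a contradiction. Hence $a=a'$.

If $a=\theta$, no child reaches $\theta$. Otherwise, by property 1, the first child that reaches $\theta$ is the child $c$ with $\theta\in T_c$. No node on the path from $c$ to $\theta$ is marked, which proves both claims about $U_c$. □

### 4.3 The Complete Procedure

In a DAG, a mistaken choice of child may lead into a branch that still reaches the target, so it cannot be detected locally. We therefore never discard a node. Each step moves half of the mass to the set it reports.

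**Algorithm 1: Search with a Pool**

**Input:** $H$, $\epsilon$, and parameters $M\ge4$ and $0<\rho\le1/12$.

Set $\mu=\log_2(M/2)$, $N=\lceil\log_2n/((1-2\rho)\mu)\rceil$, $\delta=\rho^2/2$ and $\delta'=\min\{\epsilon,\rho\}/2$. Repeat the following *attempt* until it returns.

1. Let $p$ be uniform on $V$.
2. Perform $N+1$ *steps*:
   - Build $T$ from $p$, and set $a\leftarrow\mathrm{First}(\text{landmarks},2M,\delta)$. If $a$ is *none*, end the step.
   - Set $c\leftarrow\mathrm{First}(\text{children of }a\text{ in }T,d,\delta)$.
   - Set $U\leftarrow\{a\}$ if $c$ is *none*, and $U\leftarrow U_c$ otherwise.
   - Set $p\leftarrow\frac12p+\frac12p(\cdot\mid U)$.
3. If the last step produced a node $a$, test it. Return $a$ if $\mathrm{First}((a),1,\delta')=a$ and $\mathrm{First}(\text{out-neighbors of }a\text{ in }H,d,\delta')$ is *none*.

**Theorem 2 (Upper Bound).** Algorithm 1 is $\epsilon$-correct. For every target, its expected number of rounds is at most $1/(1-6\rho)$ times
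$$(N+1)\Big[L(2M)+L(d)+O\Big(1+\frac{(M+d)\ln(1/\rho)}K\Big)\Big]+L(d)+O\Big(1+\frac d{g(\ln(1/\delta'))}\Big).$$

*Proof.* By Lemma 8 and (1), the display bounds the length of one attempt.

A step *succeeds* if both of its calls are correct. Given the past, it fails with probability at most $\rho^2$. Put $Y=\max\{0,\log_2(1/(2p(\theta)))\}$. Any step increases $Y$ by at most 1. By Lemma 9, a successful step leaves the target with mass at least $\min\{1/2,Mp(\theta)/2\}$. The new value of $Y$ is then at most $\max\{0,Y-\mu\}$.

Let $f_j$ count the failures among the last $j$ of the first $N$ steps. Unrolling the recurrence gives
$$Y_N\le\max\Big\{0,\ \log_2n+f_N-\mu(N-f_N),\ \max_{1\le j\le N}\big(f_j-\mu(j-f_j)\big)\Big\}.$$
A union bound over subsets gives $\mathbb P(f_j\ge j/2)\le(2\rho)^j$, and these probabilities sum to at most $3\rho$. Also $\mathbb P(f_N>\rho N)\le\rho$. Outside these events $Y_N=0$, by $\mu\ge1$ and the choice of $N$. Then $p(\theta)\ge1/2>1/M$, so by Lemma 9 a successful last step has $a=\theta$.

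The target is the only node whose own query is true while those of all its out-neighbors are false. An attempt therefore returns $\theta$ with probability at least $1-4\rho-\rho^2-2\delta'\ge1-6\rho\ge1/2$. It returns a wrong node with probability at most $\delta'$. Attempts are independent, so the overall error is at most $2\delta'\le\epsilon$, and the expected number of attempts is at most $1/(1-6\rho)$. □

## 5 THEORETICAL GUARANTEES

### 5.1 Arbitrary Pools

**Theorem 3 (Round Complexity).** For every pool in the model of Section 2, all $2\le d<n$ and all $0<\epsilon\le1/4$,
$$R^*(n,d,\epsilon)=\Theta\left(\lceil\log_{d+K}n\rceil\Big(1+\frac dK+L(d)\Big)+\frac d{g(\ln(1/\epsilon))}\right).$$
The constants are absolute, and the lower bound holds already for trees.

*Proof.* Write $\Lambda=\lceil\log_{d+K}n\rceil$. For the upper bound, use Theorem 2 with $\rho=1/12$ and $M=2\max\{d,\sqrt K\}$. Then $N+1=O(\Lambda)$ and $M/K=O(1+d/K)$. Lemma 1(b,c) gives $L(2M)\le L(d)+3$.

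For the lower bound, we treat each summand separately. Lemma 4 gives the last one, and Lemma 3 gives $\Omega(\Lambda)$. The tallest complete $d$-ary tree with at most $n$ nodes has height $h\ge\max\{1,\log_dn-2\}$, so $\Lambda\le4h$.

The term $\Lambda L(d)$ follows from Theorem 1(a) if $L(d)\ge2C$, and is $O(\Lambda)$ otherwise. The term $\Lambda d/K$ follows from Theorem 1(b) if $d\ge C\max\{1,K\}$. It is $O(\Lambda)$ if $d<CK$. If $d<C$, it is $O(\ln n/K)$, which Lemma 3 covers. □

As all $e_i\to0$, we have $g(s)\to k$ and eventually $L(d)\le1$. For $k\le n$, Theorem 3 then recovers the order of the noiseless bound of [14].

**Example 2.** Take $d$ workers of a fixed error rate and add $x\in[1,d]$ experts of strength at least $\ln d$. While $m_j\ge2x$, we have $s_j=\Theta(d/m_j)$, as in Lemma 1(d). Once $m_j<2x$, two more steps finish the sieve. For fixed $\epsilon$, this gives $R^*=\Theta(\log_dn\cdot(1+\log^*(d/x)))$. Restoring the noiseless order therefore takes $\Omega(d)$ experts. □

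**Theorem 4 (Leading Constant).** Fix $\epsilon$ and $\bar b$. Suppose all $b_i\le\bar b$ and $K=\Theta(d)$. As $d\to\infty$ and $\log_dn\to\infty$,
$$R^*(n,d,\epsilon)=(1-\epsilon+o(1))\log_dn\cdot\log^*d.$$

*Proof.* Lemma 1(d) gives $L(d)=\log^*d\pm O(1)$, so Theorem 1(a) is the lower bound.

For the upper bound, take $M=K/\ln K$. The sieve for $2M$ has $s_0\ge\frac12\ln K$, hence $m_1\le\sqrt K$ and $L(2M)\le2$. Also $\mu=(1+o(1))\log_2d$. Fix a small $\rho<\epsilon$. Stop immediately with probability $\epsilon-\rho$, and otherwise run Algorithm 1 with failure probability $\rho$. This is $\epsilon$-correct. By Theorem 2, it takes at most $(1-\epsilon+O(\rho)+o(1))\log_dn\cdot\log^*d$ expected rounds. Let $\rho\to0$. □

### 5.2 Rounds and Cost

The next two results concern the complete $d$-ary tree of height $h$. They apply to algorithms that find a uniformly random leaf with probability at least $1-\epsilon$. The first covers the querying protocol of IGS-RTA.

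**Corollary 1 (One Query per Round).** For $d\ge C$, an algorithm that sends the same query to all workers in each round needs $\Omega(dh)$ expected rounds, whatever the pool.

*Proof.* Let $\nu_1$ and $\nu_0$ be the distributions of the pool's answers to a true and a false query. Both have full support. So for small enough $e>0$, both
$$\frac{(1-e)\nu_1-e\nu_0}{1-2e}\quad\text{and}\quad\frac{(1-e)\nu_0-e\nu_1}{1-2e}$$
are distributions. Ask a single worker of error rate $e$, and sample from the first after "yes" and from the second after "no". This simulates the pool exactly. Apply Theorem 1(b) with $K\le1$. □

**Corollary 2 (Rounds versus Cost).** Suppose arbitrarily many workers of a fixed error rate $e$ are available. An algorithm that uses at most $cdh$ answers in expectation, where $c\ge1$, has
$$\mathbb ER\ge h\big((1-\epsilon)(\log^*d-\log^*c)-O_e(1)\big).$$
For fixed $e$ and $\epsilon$, $O(dh)$ answers and $O(h\log^*d)$ rounds are achievable together in expectation.

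*Proof.* Simulate the algorithm with $k=\lceil cd\rceil$ workers, spreading a round of $q$ queries over $\lceil q/k\rceil$ rounds. This adds at most $h$ expected rounds. Theorem 1(a) and Lemma 1(d) give the lower bound.

For the upper bound, run Algorithm 1 with $d$ workers and the parameters of Theorem 3. A query answered at strength $\sigma\ge1$ uses $O_e(\sigma)$ answers. Since $m_js_j=s_jg(s_j)=O_e(d)$, every call to First has $\sum_tx_t\sigma_t=O_{e,\epsilon}(d)$. The expected number of calls is $O(h)$. □

### 5.3 Latent Expertise and Difficulty

In the model of [13], worker $i$ answers the query on $u$ correctly with probability $1/(1+\exp(-\alpha_i\beta_u))$, where $\beta_u>0$. Workers with $\alpha_i<0$ tend to invert their answers, and the experiments in [13] report that accuracy collapses when they form a majority. Using the root as a gold-standard question, a familiar device [11], removes this problem within the model.

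**Corollary 3.** Suppose all $\alpha_i$ and $\beta_u$ are unknown, but $\eta\le|\alpha_i|\beta_u\le1/\eta$ for a known $\eta\in(0,1]$, for all workers and all nodes including the root. Any number of the $\alpha_i$ may be negative. The worst-case round complexity with $k$ workers is
$$\Theta_\eta\left(\lceil\log_{d+k}n\rceil\Big(1+\frac dk+\log^*k-\log^*\frac kd\Big)+\frac dk\ln\frac1\epsilon\right).$$

*Proof.* Before each round, ask every worker the root query. Flip that worker's next answer if the reply is "no". The corrected answers are independent, and each is right with probability
$$\frac{1+\tanh(\alpha_i\beta_{\mathrm{root}}/2)\tanh(\alpha_i\beta_u/2)}2\ \ge\ \frac{1+\tanh^2(\eta/2)}2.$$
Section 4 now applies, with twice as many rounds. For the lower bound, take all $\alpha_i=\beta_u=1$. In both cases $g(s)=\Theta_\eta(k/s)$ for $s\ge1$, so Theorem 3 and Lemma 1(d) give the formula. □

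## 6 RELATED WORK

### 6.1 Interactive Graph Search

Tao et al. [15] introduce IGS and the depth-first decomposition that we adapt. Lu et al. [14] give the closest result on rounds, which is tight for perfect answers. Cong et al. [4] and Linghu et al. [13] allow noise but select one node per round. Sequential noisy search is also studied on paths [2, 8] and in graphs [5, 6], and our reweighting follows the multiplicative-weights approach of [2, 5, 6]. To our knowledge, the round complexity of noisy IGS was previously undetermined even for identical workers.

### 6.2 Rounds in Noisy Computation

Goyal and Saks [10] prove that computing the OR of $m$ bits with $O(m)$ noisy queries takes $\Omega(\log^*m)$ rounds. Cohen-Addad et al. [3] determine the trade-off for finding a maximum up to an additive constant in the rounds. Agarwal et al. [1] obtain iterated-logarithm bounds for selecting biased coins. The single-level phenomenon and the idea of tower-rate progress come from this line of work. Theorem 1 adds that the delay accumulates over nested levels with no loss in the leading constant, for arbitrary expertise.

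### 6.3 Online Task Assignment

Crowdsourcing systems assign tasks using estimated worker quality [7, 11]. Budget and error bounds are known for collections of separate labeling tasks [9, 12]. In IGS, the useful queries depend on earlier answers, and this dependence causes the delay studied here.

## 7 DISCUSSION

**Scope.** Theorem 3 is a worst-case statement over hierarchies and does not describe the best strategy for a given hierarchy or prior. The constants are not optimized, and we make no empirical claim. Independence of repeated answers is used throughout.

**Unknown Workers.** Corollary 3 covers workers who invert consistently and whose accuracy is bounded away from $1/2$. It does not cover strategic workers who recognize the root query. The exact price of unknown expertise for arbitrarily weak workers remains open.

## 8 CONCLUSION

We determined, up to an absolute constant, the worst-case round complexity of noisy IGS for every pool of independent workers with known error rates. With $d$ workers of a fixed error rate on a complete $d$-ary tree, and a fixed failure probability, assigning different queries improves on the best one-query-per-round method by a factor of $\Theta(d/\log^*d)$. The remaining $\log^*d$ gap to perfect workers is paid at every level and cannot be removed.
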